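# A factor-4/3 lower bound for quadratic facility location with divisible demand, and when it can be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the facility location model of Schmitt and Singh, which opens $B$ facilities to minimize a capacity-weighted sum of squared underutilizations. We first allow demand to be split or left unassigned. The cost of every set of open facilities is then within a factor $4/3$ of one affine function, which is read off from a single convex program. This gives an explicit lower bound, and a solution within $4/3$ of it, for all budgets at once and under arbitrary packing side constraints. With such side constraints, $4/3$ is the exact approximation threshold: every smaller factor is NP-hard. Without them, the cost is supermodular, and we obtain a randomized polynomial-time $1.261$-approximation even though the Lagrangian gap is $4/3$. For the original model with binary assignments, both factors hold up to an additive term quadratic in the largest individual demands, provided the selected facilities have enough total capacity.

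*Keywords:* quadratic integer optimization, facility location, lower bounds, approximation threshold, supermodularity

## 1. Introduction

We consider the following optimization model of Schmitt and Singh [12, 13]:

$$z^*=\min_{x,y,u}\ \sum_{j\in J}C_j(1-u_j)^2 \tag{1a}$$

$$\text{s.t.}\quad C_ju_j=\sum_{i\in I}U_iP_{i,j}x_{i,j}\qquad \forall j\in J \tag{1b}$$

$$u_j\le 1\qquad\forall j\in J \tag{1c}$$

$$\sum_{j\in J}y_j\le B \tag{1d}$$

$$\sum_{j\in J}x_{i,j}=1\qquad\forall i\in I \tag{1e}$$

$$x_{i,j}\le y_j,\quad x_{i,j},y_j\in\{0,1\}\qquad\forall i\in I,\ j\in J. \tag{1f}$$

User $i$ has demand $U_i>0$, facility $j$ has capacity $C_j>0$, and $P_{i,j}\in[0,1]$ is the share of the demand of $i$ that reaches $j$ when $i$ is assigned there. The variables $y$ open facilities, $x$ assign users, and $u$ record utilizations. A closed facility contributes its whole capacity to (1a). All data are rational and $1\le B\le n=|J|$. We write $F(u)$ for the objective function and set
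$$w_{i,j}=U_iP_{i,j},\qquad W=\sum_{i\in I}\max_{j\in J}w_{i,j}.$$

Model (1) is NP-hard, and heuristics for it are developed in [11]. In [13], Schmitt and Singh derive a closed-form lower bound and observe optimality gaps of at most 11% on their data. In general, however, that bound can be zero when $z^*$ is positive (Example 1). They ask whether submodularity could give better bounds, and whether such bounds extend to more general quadratic location models. We are not aware of an earlier constant-factor guarantee for objective (1a).

Our goal is to determine what can be guaranteed on every instance. We work mainly with the relaxation in which demand is divisible and may be left unassigned, while the opening decisions remain binary. There, a lower bound and a solution within a factor $4/3$ of each other always follow from the utilizations attained when *all* facilities are open. This remains true when the assignments also consume shared resources, such as road or staff capacity. For that generalized model, no polynomial-time method has a better constant factor unless P = NP. Without shared resources, supermodularity lowers the factor to $1.261$. We then transfer both guarantees to model (1), under a capacity condition and with an additive error.

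The constant $4/3$ is familiar from selfish routing [10], and our first proof adapts the variational inequality argument of [2]. After scaling, the generalized model is the Euclidean projection of a positive vector onto the $B$-sparse points of a packing polytope. Exact sparse projections are known for symmetric sets [1, 7], while the guarantees in [3] for sets without symmetry use more nonzeros than the solution they are compared with. Submodularity is known for transportation problems [8] and generalized flows [4]. Our improved algorithm calls a theorem of Sviridenko, Vondrák and Ward [15]. Applied directly, that theorem gives the factor $1+1/e$, which is worse than $4/3$. The gain comes from first capping the utilization of each facility.

The article is organized as follows. Section 2 proves the $4/3$ guarantee, and Section 3 proves its optimality under side constraints. Section 4 establishes supermodularity and the improved algorithm. Section 5 returns to binary assignments, Section 6 gives worst-case examples, and Section 7 concludes.

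## 2. A Lower Bound with a Guarantee

For a set $S\subseteq J$ of open facilities, consider the following convex model:

$$z(S)=\min_{x,u}\ F(u) \tag{2a}$$

$$\text{s.t.}\quad C_ju_j=\sum_{i\in I}w_{i,j}x_{i,j}\qquad\forall j\in J \tag{2b}$$

$$\sum_{j\in J}x_{i,j}\le1\qquad\forall i\in I \tag{2c}$$

$$Ax\le d,\qquad 0\le x\le 1 \tag{2d}$$

$$x_{i,j}=0\qquad\forall i\in I,\ j\notin S. \tag{2e}$$

The *side constraints* $Ax\le d$ have nonnegative data and may be absent. Let $z^\circ=\min_{|S|\le B}z(S)$. Since $z$ is nonincreasing, this minimum is attained with $|S|=B$. Without side constraints, $z^\circ\le z^*$.

Let $K$ be the polytope of vectors $u$ that satisfy (2b)–(2d) for some $x$. Scaling down the columns of $x$ shows that $K$ is *down-closed*: if $u\in K$ and $0\le v\le u$, then $v\in K$. Thus $z(S)$ is the minimum of $F$ over the points of $K$ that vanish outside $S$. Every minimizer satisfies the capacity constraint (1c), because a coordinate above 1 could be lowered to 1. Each value $z(S)$, together with a minimizer, is computable in polynomial time [6].

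Throughout, $\bar u$ is the unique minimizer of $F$ over $K$, and
$$s_j=1-\bar u_j\in[0,1]$$
is the idle fraction of facility $j$ when all facilities are open.

**Lemma 1.** *Let $v\in K$ and $t=\mathbf 1-v$. Then $\sum_{j\in J}C_js_j(t_j-s_j)\ge0$.*

*Proof.* The sum equals $\frac12\nabla F(\bar u)^\top(v-\bar u)$. This is nonnegative because $\bar u$ minimizes $F$ over the convex set $K$. □

We define two affine functions of the indicator vector of $S$:
$$\overline m(S)=\sum_{j\in S}C_js_j^2+\sum_{j\notin S}C_j,\qquad
\underline m(S)=\frac34\sum_{j\in S}C_js_j^2+\sum_{j\notin S}C_j(1-s_j+s_j^2). \tag{3}$$

**Theorem 1.** *Consider model (2), with or without side constraints. For every $S\subseteq J$,*
$$\tfrac34\,\overline m(S)\le\underline m(S)\le z(S)\le\overline m(S). \tag{4}$$
*Let $S_B$ consist of $B$ facilities with the largest values of $C_j(1-s_j^2)$. Let $T_B$ consist of $n-B$ facilities with the smallest values of $C_j(1+\bar u_j)^2$, and let*
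$$\underline z=\frac34\sum_{j\in J}C_j(1-\bar u_j)^2+\frac14\sum_{j\in T_B}C_j(1+\bar u_j)^2. \tag{5}$$
*Then*
$$\underline z\le z^\circ\le z(S_B)\le\overline m(S_B)\le\tfrac43\,\underline z .$$

*Proof.* The first inequality in (4) holds because $1-s_j+s_j^2\ge 3/4$. For the last, set the coordinates of $\bar u$ outside $S$ to zero. The resulting point lies in $K$ and has objective value $\overline m(S)$.

For the middle inequality, let $v$ attain $z(S)$ and let $t=\mathbf 1-v$. We distinguish two cases.

(i) If $j\in S$, then $(t_j-s_j/2)^2\ge0$ gives $t_j^2\ge\frac34s_j^2+s_j(t_j-s_j)$.

(ii) If $j\notin S$, then $t_j=1$, so $t_j^2=(1-s_j+s_j^2)+s_j(t_j-s_j)$.

Multiplying by $C_j$, summing, and applying Lemma 1 gives $z(S)\ge\underline m(S)$.

Among the sets of size $B$, the set $S_B$ minimizes $\overline m$. Since $1-s_j+s_j^2-\frac34s_j^2=\frac14(1+\bar u_j)^2$, the set $J\setminus T_B$ minimizes $\underline m$, with value $\underline z$. Hence (4) gives $\underline z\le z^\circ$ and $\overline m(S_B)\le\overline m(J\setminus T_B)\le\frac43\underline z$. □

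The vector $s$ does not depend on $B$. A single ranking of the facilities is therefore within $4/3$ of optimal for every budget, which is useful when facilities close in stages. Moreover, (4) holds set by set. We may thus replace $|S|\le B$ by any restriction under which linear functions can be minimized, such as regional quotas, and keep the factor $4/3$.

Unlike the bound of [13], formula (5) requires the solution of a convex program. The next corollary gives a formula that is valid without one, and measures the loss from an inexact solution. For $p\in\mathbb R_+^J$, let
$$H(p)=\sum_{i\in I}\max_{j\in J}p_jw_{i,j},\qquad
\Lambda(p)=\sum_{j\in J}C_j-2H(p)-\max_{|S|=B}\sum_{j\in S}C_j(1-p_j)^2 .$$
Without side constraints, the users can be optimized separately, so
$$H(p)=\max_{v\in K}\sum_{j\in J}C_jp_jv_j. \tag{6}$$

**Corollary 1.** *Assume there are no side constraints.*

*(i) For every $p\ge0$, we have $\Lambda(p)\le z^\circ\le z^*$.*

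*(ii) Let $u\in K\cap[0,1]^J$, $\sigma=\mathbf 1-u$ and $\delta(u)=H(\sigma)-\sum_jC_j\sigma_ju_j$. Keep the $B$ coordinates of $u$ with the largest values of $C_j(1-\sigma_j^2)$ and set the others to zero. The resulting solution has value at most $\frac43\big(\Lambda(\sigma/2)+\delta(u)\big)$. Further, $\delta(\bar u)=0$ and $\Lambda(s/2)=\underline z$.*

*Proof.* (i) Let $v\in K$ vanish outside a set $S$ of size $B$. The quantity
$$(1-v_j)^2+2p_jv_j=1-(1-p_j)^2+(1-v_j-p_j)^2$$
is always at least $1-(1-p_j)^2$, and it equals 1 for $j\notin S$. By (6),
$$F(v)+2H(p)\ge F(v)+2\sum_jC_jp_jv_j\ge\sum_jC_j-\sum_{j\in S}C_j(1-p_j)^2.$$

(ii) We have $2H(\sigma/2)=\sum_jC_j\sigma_j(1-\sigma_j)+\delta(u)$. Substitution gives $\Lambda(\sigma/2)+\delta(u)=\min_{|S|=B}\underline m(S)$, where $\sigma$ replaces $s$ in (3). With the same replacement, the stated solution has value $\min_{|S|=B}\overline m(S)$, and $\frac34\overline m\le\underline m$ still holds. Finally, $\delta(\bar u)=0$ by (6) and Lemma 1. □

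Evaluating $\Lambda$ or $\delta$ takes one pass through the users and stores $O(n)$ numbers, so model (1) need not be generated.

The bound of [13] corresponds to constant vectors $p$. Let $C_L$ be the sum of the $B$ largest capacities. That bound is the smaller of $\sum_jC_j-2W+W^2/C_L$ and $\sum_jC_j-W$. If $W\le C_L$, the first expression equals $\Lambda(p)$ with $p_j=1-W/C_L$ for all $j$. If $W>C_L$, the second is less than $\Lambda(0)$.

## 3. A Matching Hardness Result

In this section, we show that Theorem 1 is best possible when side constraints are allowed. We use the three-color case of a theorem of Guruswami and Lee.

**Lemma 2** ([5, Theorem 1.1]). *For every integer $Q\ge2$ and every $\eta>0$, it is NP-hard to distinguish the following two cases for a $3Q$-uniform hypergraph.*

*(i) The vertices can be colored with three colors so that each color appears at least $Q-1$ times in every hyperedge.*

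*(ii) Every set containing at least an $\eta$ fraction of the vertices contains a hyperedge.*

**Theorem 2.** *For every $\varepsilon>0$, it is NP-hard to approximate $z^\circ$ in model (2) with side constraints within a factor $4/3-\varepsilon$. This holds even if all $C_j=1$, $B=2n/3$, and $A$ is a $0/1$ matrix.*

*Proof.* Take a hypergraph from Lemma 2. Passing to three disjoint copies preserves both cases, so we may assume that its number of vertices $n$ is divisible by 3.

Create one user and one facility for each vertex $j$. Set $C_j=1$ and $w_{j,j}=3/4$, and set all other weights to zero. Let $B=2n/3$. For each hyperedge $h$, impose the side constraint
$$\sum_{j\in h}x_{j,j}\le2Q+1. \tag{7}$$

In case (i), choose a set $S$ of $2n/3$ vertices from the two largest color classes. Every hyperedge has at least $Q-1$ vertices of the third color, and hence at most $2Q+1$ vertices in $S$. Setting $x_{j,j}=1$ for $j\in S$, and all other variables $x$ to zero, is feasible. Thus
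$$z^\circ\le\frac n3+\frac{2n}3\cdot\frac1{16}=\frac{3n}8 .$$

In case (ii), consider any feasible solution with $B$ open facilities. By (7), the set $\{j:x_{j,j}>(2Q+1)/(3Q)\}$ contains no hyperedge, so it has fewer than $\eta n$ elements. Every other facility has $u_j\le\frac12+\frac1{4Q}$. Thus
$$z^\circ\ge\frac n3+\Big(\frac23-\eta\Big)n\Big(\frac12-\frac1{4Q}\Big)^2 .$$
The coefficient of $n$ tends to $1/2$ as $Q\to\infty$ and $\eta\to0$. For suitable constants $Q$ and $\eta$, the ratio between the two cases therefore exceeds $4/3-\varepsilon$. □

Theorem 2 concerns the optimal value, so it limits lower bounds as well as heuristics. Unless P = NP, no polynomial-time relaxation of the generalized model has a better worst-case factor than (5).

## 4. A Supermodular Upper Bound

From now on, there are no side constraints. For a vector of utilization caps $b\in[0,1]^J$, let
$$Z(b)=\min\{F(v):v\in K,\ v\le b\}.$$
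Then $z(S)=Z(\mathbf 1_S)$. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The next proof applies the lattice argument of Topkis [16] to the dual problem.

**Lemma 3.** *For all $b,b'\in[0,1]^J$, we have $Z(b)+Z(b')\le Z(b\vee b')+Z(b\wedge b')$. In particular, $z$ is supermodular.*

*Proof.* Since $K$ is down-closed, $Z(b)$ is the minimum of $F(v)$ subject to $0\le v\le b$, $v\le u$ and $u\in K$. Dualize $v_j\le u_j$ with multiplier $2C_jp_j\ge0$. The problem is a feasible convex quadratic program with linear constraints, so strong duality holds and the dual optimum is attained. By (6), $Z(b)=\max_{p\ge0}D(p,b)$, where
$$D(p,b)=\sum_jC_j\psi(p_j,b_j)-2H(p),\qquad \psi(q,\beta)=\min_{0\le v\le\beta}\big\{(1-v)^2+2qv\big\}.$$

The minimizer in $\psi$ is $v=\min\{\beta,\max\{1-q,0\}\}$. Hence $\partial\psi/\partial q=2v$ is nondecreasing in $\beta$, and $\psi$ is supermodular.

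Next, suppose that user $i$ contributes $\mu$ to $H(p)$ and $\mu'$ to $H(p')$. It then contributes $\max\{\mu,\mu'\}$ to $H(p\vee p')$, and at most $\min\{\mu,\mu'\}$ to $H(p\wedge p')$. Hence $H$ is submodular, and $D$ is jointly supermodular in $(p,b)$.

If $p$ and $p'$ are optimal for $b$ and $b'$, respectively, then
$$Z(b)+Z(b')\le D(p\vee p',b\vee b')+D(p\wedge p',b\wedge b')\le Z(b\vee b')+Z(b\wedge b').\qquad\square$$

Thus the saving $\sum_jC_j-z(S)$ is submodular for divisible demand. Example 4 shows that this fails for binary assignments. We also need the following result, which we state for a uniform matroid.

**Lemma 4** ([15, Theorem 3.1]). *Let $g\ge0$ be a nondecreasing submodular function on the subsets of $X$, given by a value oracle. Let $\lambda$ be a linear set function, $k\le|X|$, and $\hat v=\max_{j\in X}\max\{g(\{j\}),|\lambda(\{j\})|\}$. For every $\varepsilon>0$, a randomized polynomial-time algorithm finds a $k$-element set $T\subseteq X$ such that, with high probability,*
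$$g(T)+\lambda(T)\ge(1-1/e)\,g(T')+\lambda(T')-\varepsilon\hat v$$
*for every $k$-element set $T'\subseteq X$.*

We apply Lemma 4 to the set of *closed* facilities. The loss depends on how far the cost of closing a facility can rise as it takes over demand from others. We limit this rise by requiring each facility to keep a fraction $\kappa$ of its idle capacity. Lemma 1 then controls the cost of this requirement.

---

**Algorithm 1** Closing facilities under utilization caps

**Input:** an instance of model (2) without side constraints; $B<n$; a rational $\kappa\in[0,1]$; $\varepsilon>0$.

**Output:** a set $S$ of $B$ open facilities.

1. Compute $s$ and $S_B$, and let $X\leftarrow\{j\in J:C_j\le\overline m(S_B)\}$.
2. Let $b_j\leftarrow1-\kappa s_j$ and $\ell_j\leftarrow C_j(1-\kappa^2s_j^2)$ for all $j\in J$.
3. For $T\subseteq X$, define $\zeta(T)=Z(b\wedge\mathbf 1_{J\setminus T})$, $\ \ell(T)=\sum_{j\in T}\ell_j$, and $g(T)=\ell(T)+\zeta(\emptyset)-\zeta(T)$.
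4. Apply Lemma 4 to $g$, with $\lambda=-\ell$ and $k=n-B$, to obtain $T$.
5. **Return** $S\leftarrow J\setminus T$.

---

**Theorem 3.** *Let $\alpha=1/e$ and*
$$\rho=\tfrac12\Big(1+\alpha+\sqrt{(1-\alpha)(1+3\alpha)}\Big)=1.2605\ldots$$
*For model (2) without side constraints and every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a set $S$ of $B$ facilities such that $z(S)\le(\rho+\varepsilon)z^\circ$ with high probability.*

*Proof.* The case $B=n$ is trivial. Otherwise, we run Algorithm 1 with a value of $\kappa$ for which $\gamma=\alpha-(1-\alpha)\kappa^2$ is positive. Each evaluation of $g$ is a convex quadratic program, so the running time is polynomial.

Let $T^*$ be the set of $n-B$ closed facilities in an optimal solution, let $v$ be its utilization vector, and let $t=\mathbf 1-v\ge0$. Every $j\in T^*$ has $C_j\le z^\circ\le\overline m(S_B)$, so $T^*\subseteq X$.

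*Step 1: Lemma 4 applies.* The function $\zeta$ is nondecreasing, and it is supermodular by Lemma 3. Hence $g$ is submodular, $g(\emptyset)=0$, and $g(\{j\})\le\ell_j$.

Take a minimizer for $\zeta(T)$ and set its coordinate $j\notin T$ to zero. That coordinate was at most $b_j$, so the cost rises by at most $C_j(1-\kappa^2s_j^2)=\ell_j$. Hence $g$ is nondecreasing and nonnegative. By the definition of $X$ and Theorem 1, $\hat v\le\overline m(S_B)\le\frac43z^\circ$.

*Step 2: a separable estimate.* Lemma 4 with $T'=T^*$ gives, after rearranging,
$$z(S)\le\zeta(T)\le(1-\alpha)\zeta(T^*)+\alpha\big(\zeta(\emptyset)+\ell(T^*)\big)+\tfrac43\varepsilon z^\circ. \tag{8}$$
Since $\bar u\le b$, we have $\zeta(\emptyset)=\sum_jC_js_j^2$. Since $v\wedge b$ is feasible for $\zeta(T^*)$,
$$\zeta(T^*)\le\sum_{j\in T^*}C_j+\sum_{j\notin T^*}C_j\max\{t_j,\kappa s_j\}^2 .$$
Substitute these into (8), and add $2\alpha\sum_jC_js_j(t_j-s_j)$, which is nonnegative by Lemma 1. We obtain $z(S)\le\sum_jC_j\Phi_j+\frac43\varepsilon z^\circ$, where
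$$\Phi_j=\begin{cases}1+\alpha\big(2s_j-(1+\kappa^2)s_j^2\big),&j\in T^*,\\[2pt]
(1-\alpha)\max\{t_j,\kappa s_j\}^2+\alpha(2s_jt_j-s_j^2),&j\notin T^*.\end{cases}$$

*Step 3: comparison with the optimum.* We use the inequality $2ab-ca^2\le b^2/c$, valid for real $a,b$ and $c>0$, in three cases.

(i) If $j\in T^*$, then $t_j=1$ and $\Phi_j\le\big(1+\frac{\alpha}{1+\kappa^2}\big)t_j^2$.

(ii) If $j\notin T^*$ and $t_j\ge\kappa s_j$, then $\Phi_j\le(1-\alpha)t_j^2+\alpha t_j^2=t_j^2$.

(iii) If $j\notin T^*$ and $t_j<\kappa s_j$, then $\Phi_j=2\alpha s_jt_j-\gamma s_j^2\le(\alpha^2/\gamma)\,t_j^2$.

As $z^\circ=\sum_jC_jt_j^2$, it follows that $z(S)\le\big(r(\kappa)+\frac43\varepsilon\big)z^\circ$, where
$$r(\kappa)=\max\Big\{1+\frac{\alpha}{1+\kappa^2},\ \frac{\alpha^2}{\alpha-(1-\alpha)\kappa^2}\Big\}.$$

*Step 4: the choice of $\kappa$.* The number $\rho$ satisfies $\rho(\rho-1)=\alpha(\rho-\alpha)$. Let $\kappa_0=\sqrt{\alpha/(\rho-\alpha)}\approx0.642$. Then
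$$1+\frac\alpha{1+\kappa_0^2}=1+\frac{\alpha(\rho-\alpha)}\rho=\rho,\qquad
\alpha-(1-\alpha)\kappa_0^2=\frac{\alpha(\rho-1)}{\rho-\alpha}=\frac{\alpha^2}\rho>0 .$$
Thus $r(\kappa_0)=\rho$. Since $r$ is continuous at $\kappa_0$, choosing a rational $\kappa$ close to $\kappa_0$ and rescaling $\varepsilon$ completes the proof. □

The factor cannot be brought arbitrarily close to 1.

**Proposition 1.** *There is a constant $c>0$ such that approximating $z^\circ$ without side constraints, or approximating $z^*$ on feasible instances, within a factor $1+c$ is NP-hard.*

*Proof.* By Petrank [9], there are constants $\Delta$ and $\eta\in(0,1)$ for which the following is NP-hard. Given a three-dimensional matching instance on $3q$ elements, each lying in at most $\Delta$ triples, distinguish the case of a perfect matching from the case in which every matching has at most $(1-\eta)q$ triples. We may assume that the number $n$ of triples satisfies $q\le n\le\Delta q$.

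Let the elements be users and the triples be facilities, with $C_j=1$ and $B=q$. Set $w_{i,j}=1/6$ if $i\in j$, and $w_{i,j}=\eta/36$ otherwise. Assigning any three users to each open facility is feasible for model (1). A perfect matching gives $z^\circ\le z^*\le Y$, where $Y=n-3q/4\le\Delta q$.

If $q$ triples cover $3q-r$ elements, then deleting at most $r$ of them leaves a matching. In the second case, therefore, any $q$ triples miss at least $\eta q$ elements. Their total load is at most $(3-\eta)q/6+3q\eta/36=q(1/2-\eta/12)$. By convexity,
$$z^*\ge z^\circ\ge n-q+q\Big(\frac12+\frac\eta{12}\Big)^2>Y+\frac{\eta q}{12}\ge\Big(1+\frac{\eta}{12\Delta}\Big)Y.\qquad\square$$

## 5. Binary Assignments

Model (1) admits no unconditional multiplicative guarantee unless P = NP. Take two open facilities of capacity $C$, and users with $w_{i,1}=w_{i,2}$ and total weight $2C$. Feasibility is then the Partition problem. Now add a third open facility, at which these users have weight zero, and one more user that fills it exactly. The instance becomes feasible, and deciding whether $z^*=0$ is Partition.

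We therefore use a capacity condition and an additive term. Let
$$\omega_j=\max_{i\in I}w_{i,j},\qquad \Gamma(S)=\sum_{j\in S}\omega_j^2/C_j.$$

**Theorem 4.** *Let $S$ be a set of $B$ facilities with*
$$W\le\sum_{j\in S}(C_j-\omega_j). \tag{9}$$
*Then a feasible solution of model (1) of value at most $z(S)+\Gamma(S)$ can be found in polynomial time. In particular, if $S=S_B$, its value is at most $\frac43\underline z+\Gamma(S)$, where $\underline z\le z^*$. If $S$ is the set from Theorem 3, its value is at most $(\rho+\varepsilon)z^*+\Gamma(S)$ with high probability.*

*Proof.* Let $(x,u)$ attain $z(S)$. We use the slot construction of Shmoys and Tardos [14]. For each $j\in S$, order the users by nonincreasing $w_{i,j}$ and pour the amounts $x_{i,j}$ into consecutive slots of size 1. Only the last slot may be partly filled.

This defines a fractional matching between users and slots. In polynomial time, we write it as a convex combination of polynomially many matchings. Each of them covers every full slot. Draw a matching from this combination, and let $L_j$ be the resulting load of $j$. Then $\mathbb E L_j=C_ju_j$.

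Suppose that $j$ has $q\ge1$ slots, and let $a_r$ be the largest weight in slot $r$. Every weight in slot $r<q$ is at least $a_{r+1}$. Hence
$$a_2+\dots+a_q\le L_j\le a_1+\dots+a_q .$$
So all values of $L_j$ lie in an interval of length $\omega_j$; this also holds if $j$ has no slots. We distinguish two cases.

(i) If $L_j$ never exceeds $C_j$, the expected cost of $j$ is
$$C_j(1-u_j)^2+\operatorname{Var}(L_j)/C_j\le C_j(1-u_j)^2+\omega_j^2/C_j.$$

(ii) Otherwise, $L_j>C_j-\omega_j$ in every outcome. Whenever $j$ is overloaded, remove its users one at a time until the load fits. The final load always lies in $(C_j-\omega_j,C_j]$, so the cost of $j$ is at most $\omega_j^2/C_j$.

The best of these polynomially many outcomes is a partial binary assignment that respects the capacities and costs at most $z(S)+\Gamma(S)$.

Finally, place each unassigned user at any facility in $S$ where it fits. This does not increase the cost. If some user fit nowhere, every $j\in S$ would have load above $C_j-\omega_j$. The total load is at most $W$, so this contradicts (9). The last two statements follow from Theorems 1 and 3. □

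Apart from the terms $\omega_j$, condition (9) is the sufficient-capacity case considered in [13]. It can be checked once $S$ is selected. The additive term is of second order in the size of the users. Suppose that $w_{i,j}\le\theta C_j$ for all $i,j$, and that the $n-B$ smallest facilities hold a fraction $\beta>0$ of the total capacity. Then $z^*\ge\beta\sum_jC_j$, so $\Gamma(S)\le(\theta^2/\beta)z^*$. Under (9), we then obtain the factor $\rho+\varepsilon+\theta^2/\beta$ for model (1) itself.

## 6. Worst-Case Examples

The following instances show the limits of the results above. Unless stated otherwise, capacities are 1 and weights are 0.

**Example 1 (the earlier bound has no guarantee).** Take two facilities, $B=2$, and two users of weight 1 at the first facility. Then $W=C_L=2$ and the bound of [13] is 0. However, $z^*=1$, and (5) gives $\underline z=3/4$.

**Example 2 (no affine function improves on (4)).** Take three facilities and one divisible user of weight $3/2$ at each. Then $z(\emptyset)=3$, $z(J)=3/4$, and $z(S)=9/8$ for $|S|=2$. The average of an affine function $m\ge z$ over the three pairs is
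$$\tfrac13m(\emptyset)+\tfrac23m(J)\ge\tfrac32=\tfrac43\cdot\tfrac98 .$$

**Example 3 (the Lagrangian gap is $4/3$).** Take three groups, each with three users, one small facility of capacity 1, and one large facility of capacity $M\ge2$. Within its group, a user has weight $1/4$ at the small facility and weight $M$ at the large one. Let $B=5$ and $\xi=\sqrt{3/(2M)}$.

In a solution of model (2) with cost at most $3/2$, every large facility has utilization at least $1-\xi>0$. Some small facility is then closed, and the other two have utilization at most $(2+\xi)/4$. Hence
$$z^*\ge z^\circ\ge1+2(1/2-\xi/4)^2,$$
which tends to $3/2$ as $M\to\infty$.

Now close a uniformly random small facility. Give each open small facility all three users of its group, and give each large facility one uniformly random user of its group. Every outcome costs $9/8$ and satisfies all constraints of model (1) except (1e), which holds in expectation. So dualizing (1e), or (2c), gives a bound of at most $9/8$ for all multipliers.

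Conversely, the proof of Corollary 1(i) shows that the multipliers $2\max_jp_jw_{i,j}$ give a bound of at least $\Lambda(p)$. The worst-case gap of this Lagrangian relaxation of the divisible model is therefore exactly $4/3$. Theorem 3 cannot be proved by comparison with that relaxation.

**Example 4 (binary assignments are not supermodular).** Take facilities $1,2,3,4$ and users $a,b,c$, with
$$w_{a,1}=0.6,\qquad w_{b,1}=w_{c,1}=0.5,\qquad w_{b,2}=w_{c,3}=0.05 .$$
The optimal cost in model (1) is 3 for each of the open sets $\{1,4\}$, $\{1,2,4\}$ and $\{1,3,4\}$. With all facilities open, assigning $a,b,c$ to $1,2,3$ costs $2.965$. Since $3+2.965<3+3$, supermodularity fails.

## 7. Conclusions

For divisible demand that may be left unassigned, one convex program determines the cost of every set of open facilities up to a factor $4/3$. Under packing side constraints, this factor is the exact limit of polynomial-time computation unless P = NP. Without side constraints, the question about submodularity in [13] has a positive answer for divisible demand and a negative one for binary assignments. The positive answer yields the factor $1.261$, below the Lagrangian gap. Theorem 4 carries both factors to the binary model, under condition (9) and with an additive error.

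We have not determined the exact threshold without side constraints; it lies between $1+c$ and $\rho$. We have also not tested the bounds numerically, and evaluating (5) on the Bavarian instances of [12] is a natural next step.
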